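\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Mean Field Limits for Electric Scooter Systems,\\ Uniformly in Time and in the Swapping Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pender, Tao and Wikum model a fleet of $N$ electric scooters in which a swapper selects a scooter with probability proportional to a weight that decreases with its charge. They prove mean field and central limit theorems on bounded time intervals, for fixed and strictly positive weights. For their model with instantaneous rides, we prove that the mean field error is $O(N^{-1/2})$ in every $L^p$, $p<\infty$, uniformly in time and uniformly over all nonincreasing weights. This includes zero weights and strict priorities, for which the drift is discontinuous, and the order is optimal. The rates may vary with time. We assume that they are bounded, and that the swap rate and the rates of dropping by one battery level are bounded below. The last condition is not needed for fixed positive weights. If the average weight stays away from zero along the mean field path, we also obtain a time-uniform Gaussian approximation with error $O(N^{-1/2})$ for smooth test functions. For constant rates and a single unusable battery level, we deduce a square-root formula for the number of swappers needed in steady state.
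\end{abstract}

\section{Introduction}

A shared scooter with an empty battery is only an obstacle on the sidewalk. Operators therefore employ \textbf{swappers}, who travel around the city and exchange used batteries for full ones. An operator must decide how many swappers to hire and which scooters they should visit. A natural instruction is to visit the emptiest scooters first, and the staffing level has to work for as long as the fleet is on the street.

Pender, Tao and Wikum \cite{PTW} introduced a Markov model for these decisions and supported it with trip data from Washington, D.C. They divide battery life into $K$ buckets, and a swapper selects a scooter in bucket $k$ with probability proportional to a weight $g_k$. Their main results are a functional law of large numbers and a functional central limit theorem for the fraction of scooters in each bucket \cite[Theorems 4.1 and 5.1]{PTW}.

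These theorems have two restrictions. First, they hold on bounded time intervals, whereas the staffing algorithm in \cite{PTW} uses them in equilibrium. Second, all weights must be positive. The proofs rest on a Lipschitz bound that grows with $\max_k g_k/\min_k g_k$, and the authors point out that they need this property. Their error bounds thus grow exponentially as the swappers become more selective, and the emptiest-first rule is excluded.

In this paper we remove both restrictions from the law of large numbers at once, with the optimal rate. We then use the result to extend the central limit theorem and to solve the staffing problem to order $\sqrt N$. We work throughout with the first model of \cite{PTW}, in which rides are instantaneous.

\subsection{Main Contributions of Paper}

We assume that all rates are bounded and that the swap rate is bounded below. For bounds that do not depend on the weights, we also assume that rides lead from each bucket to the next lower one at a rate that is bounded below (Assumption \ref{ass}).
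\begin{itemize}
\item We prove that the empirical process is within $C/\sqrt N$ of its mean field limit in $L^p$, with one constant for all times and all nonincreasing weights, strict priorities included. The mean field dynamics forget their initial state at an exponential rate that is also independent of the weights (Theorem \ref{thm:lln}).
\item When the average weight of the fleet is bounded below along the mean field path, we prove a central limit theorem that is uniform in time, with error $O(N^{-1/2})$ for smooth test functions. This condition is automatic for positive weights (Theorem \ref{thm:clt}).
\item For constant rates and a single unusable bucket, we determine the least number of swappers that meets a steady state target, up to $o(\sqrt N)$. Giving strict priority to that bucket saves order $N$ swappers over any fixed positive weights (Theorem \ref{thm:staff}).
\end{itemize}

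\subsection{Organization of Paper}

Section \ref{sec:model} reviews related work and describes the model. Section \ref{sec:lln} states the mean field theorem and explains the idea behind it. Section \ref{sec:clt} proves the central limit theorem, and Section \ref{sec:staff} applies it to staffing. Section \ref{sec:ex} gives examples that show the rate is optimal and that the hypotheses cannot simply be dropped. Section \ref{sec:concl} concludes. The proof of the mean field theorem is in the Appendix (Section \ref{sec:app}).

\subsection{Preliminaries and Notation}

Fix $K\ge2$ and write $m=K-1$. Vectors are rows indexed by $0,\dots,m$, and $\one_k$ is the $k$th unit vector. We write $|x|=\sum_k|x_k|$, let $x^+$ and $x^-$ be the coordinatewise positive and negative parts of $x$, and let $\cS$ be the set of probability vectors. If the coordinates of $x$ sum to zero, then $|x^+|=|x^-|=|x|/2$. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$. For a function $F$ on an interval $J$, $\osc_JF=\sup_{s,t\in J}|F(t)-F(s)|$.

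\section{Stochastic Model and Swapping Rules}\label{sec:model}

Large systems with batteries have been studied for networks of swapping stations \cite{Sloothaak}, electric vehicle fleets \cite{Varma} and queues with rechargeable servers \cite{FQP}. For the scooter model, the theorems of \cite{PTW} are the only limit theorems we know of. They belong to the theory of density dependent Markov chains started by Kurtz \cite{Kurtz}. That theory now includes steady state error bounds (Ying \cite{Ying}, Gast \cite{Gast}), Gaussian approximations over long times (Prodhomme \cite{Prodhomme}) and sharp results on convergence to equilibrium (Barbour, Brightwell and Luczak \cite{BBL}). These results assume a smooth drift and a stable equilibrium. Their constants depend on derivatives of the drift, which here are unbounded as the weights separate.

For discontinuous drifts, Gast and Gaujal \cite{GG} and Roth and Sandholm \cite{RS} prove convergence to differential inclusions, with rates in \cite{GG} under a one-sided Lipschitz condition. Strict priority queues can be analyzed through Skorokhod maps, as in Atar, Biswas, Kaspi and Ramanan \cite{ABKR}. These works do not give a bound that is uniform over the rules between random selection and strict priority. Our main estimate is closest in form to the bound on cumulative perturbations of Sharifnassab, Tsitsiklis and Golestani \cite{STG}, which concerns subgradient fields with finitely many constant pieces. Sharifnassab and Golestani \cite{SG} show that their bound can fail for general nonexpansive flows.

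\subsection{Modeling Assumptions}

Let $Y^N_k(t)$ be the fraction of the $N$ scooters in bucket $k$. Bucket $0$ is the emptiest and bucket $m$ is full.

\paragraph{Battery usage:} A scooter moves from bucket $k$ to a bucket $j<k$ at rate $q_{kj}(t)$. Let $Q(t)$ be the corresponding generator, assumed measurable in $t$. In \cite{PTW}, $q_{kj}=\mu p_{kj}\one\{k\ge K_U\}$, where $K_U$ is the threshold for riding.

\paragraph{Swapper arrivals:} With $N^*$ swappers working at rate $\lambda(t)$, swaps occur at total rate $Nc^N(t)$, where $c^N=\lambda N^*/N$. The mean field equation uses a measurable rate $c(t)$. We put $\delta_N=\sup_t|c^N(t)-c(t)|$ and assume $\delta_N\le1$.

\paragraph{Swapping rules:} We describe a rule by the ratios of consecutive weights. A \emph{rule} is any vector $\rho=(\rho_1,\dots,\rho_m)\in[0,1]^m$. Set
\[
g_{ik}=\rho_{i+1}\cdots\rho_k\quad(i<k),\qquad g_{ii}=1,\qquad g_k=g_{0k},\qquad G=\mathrm{diag}(g_0,\dots,g_m).
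\]
If $i$ is the lowest occupied bucket in state $y\in\cS$, a swapper selects bucket $k\ge i$ with probability
\[
\phi_k(y)=\frac{g_{ik}y_k}{\sum_{l\ge i}g_{il}y_l},
\]
and $\phi_k(y)=0$ for $k<i$. Whenever $g\cdot y>0$, this says $\phi(y)=yG/(g\cdot y)$. We call the rule \emph{positive} if every $\rho_k>0$. The rules in \cite{PTW} are positive. The choice $\rho_k=0$ gives the buckets below $k$ strict priority over the others, and $\rho=0$ is the emptiest-first rule.

\begin{assumption}\label{ass}
There are $a\in(0,1]$ and $K_0\in\{0,\dots,m\}$ such that, for all $t$,
\begin{itemize}
\item[(i)] $a\le c(t)\le1$, and $|q_{kk}(t)|\le1$ for every $k$;
\item[(ii)] $g_{K_0}\ge a$, and $q_{k,k-1}(t)\ge a$ for every $k>K_0$.
\end{itemize}
\end{assumption}

For bounded rates, the upper bounds in (i) only fix the unit of time. Two choices of $K_0$ matter most. With $K_0=m$, condition (ii) says nothing about the rides, so every ride matrix and every set of weights allowed in \cite{PTW} is covered. With $K_0=0$, it says nothing about the rule, because $g_0=1$. Both ride matrices used in \cite{PTW}, the one estimated from data and the one simulated, have $p_{k,k-1}>0$ for all $k\ge1$.

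Throughout, $C$ and $\kappa$ denote positive constants that depend \emph{only on $K$ and $a$}. They may change from line to line, and subscripts indicate any further dependence.

\subsection{Markov Jump Process}

From state $y$, the process $Y^N$ makes the transitions
\begin{align*}
y&\to y+(\one_j-\one_k)/N&&\text{at rate }Ny_kq_{kj}(t),\quad j<k,\\
y&\to y+(\one_m-\one_k)/N&&\text{at rate }Nc^N(t)\phi_k(y).
\end{align*}
When $c^N=c$, its drift is
\[
f(t,y)=yQ(t)+c(t)\bigl(\one_m-\phi(y)\bigr).
\]

\section{Mean Field Limit of the Empirical Process}\label{sec:lln}

Under a priority rule, a bucket can be empty in the limit and still receive a positive share of the swaps. We therefore define a \emph{mean field solution} to be an absolutely continuous path $y(t)\in\cS$ for which there is a measurable $\pi(t)\in\cS$ such that, for almost every $t$,
\begin{equation}\label{eq:mf}
\dot y=yQ+c\,(\one_m-\pi),\qquad \pi_ky_i=g_{ik}\,\pi_iy_k\quad\text{for all }i<k.
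\end{equation}
If $g\cdot y>0$, the second relation forces $\pi=\phi(y)$. For positive rules, \eqref{eq:mf} is therefore the equation $\dot y=f(t,y)$ of \cite{PTW}.

\begin{theorem}[Uniform Functional Law of Large Numbers]\label{thm:lln}
Suppose that Assumption \ref{ass} holds.
\begin{itemize}
\item[(a)] Each initial state has exactly one mean field solution. Any two solutions satisfy
\[
|y(t)-y'(t)|\le\min\{1,Ce^{-\kappa(t-s)}\}\,|y(s)-y'(s)|,\qquad s\le t.
\]
\item[(b)] For every mean field solution $y$ and all $1\le p<\infty$, $N\ge1$ and $t\ge0$,
\[
\Bigl\|\sup_{t\le s\le t+1}|Y^N(s)-y(s)|\Bigr\|_p\le Ce^{-\kappa t}\|Y^N(0)-y(0)\|_p+C_p\Bigl(\frac1{\sqrt N}+\delta_N\Bigr).
\]
\item[(c)] If the rates are constant and $c^N=c$, then \eqref{eq:mf} has a unique equilibrium $\bar y$ and $Y^N$ has a unique stationary law. A vector $Y^N(\infty)$ with this law satisfies $\|Y^N(\infty)-\bar y\|_p\le C_p/\sqrt N$.
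\end{itemize}
In particular, if Assumption \ref{ass} holds with $K_0=0$, the same constants serve for all rules $\rho\in[0,1]^m$.
\end{theorem}

\begin{proof}
See the Appendix (Section \ref{sec:app}).
\end{proof}

The proof begins with the observation that the difference of two solutions evolves under a Markov generator. Hence the flow is nonexpansive, an instance of the principle of Crandall and Tartar \cite{CT}. This controls perturbations of small total variation, but the total variation of the noise in $Y^N$ is of order one.

To use cancellation in the noise, we work with the clock $\int c/(g\cdot y)\,dt$. It is the analogue of the cumulative service per customer in a processor sharing queue \cite{GPW}. Given the clock, the dynamics are linear. Whenever the gap between the clocks of $Y^N$ and $y$ reaches a new extreme, the two states are ordered coordinatewise, up to noise. Since they have the same total mass, they are then close. This controls the buckets of small weight. The buckets of large weight are renewed quickly and lose their old errors. An induction over the buckets combines the two effects without any bound on the ratios of the weights.

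\section{Central Limit Theorem of the Empirical Process}\label{sec:clt}

For $u\ge0$ and $\pi\in\cS$, define the generator
\begin{equation}\label{eq:gen}
\mathcal L(t,u,\pi)_{kj}=q_{kj}(t)+ug_k\bigl(\pi_j-\one\{j=k\}\bigr).
\end{equation}
Let $y$ be a mean field solution with $g\cdot y(t)>0$. The derivative of $f(t,\cdot)$ at $y(t)$ is $x\mapsto x\mathcal A(t)$, where
\[
\mathcal A(t)=\mathcal L\Bigl(t,\frac{c(t)}{g\cdot y(t)},\phi(y(t))\Bigr).
\]
Define also
\[
\mathcal B(t,y)=\sum_{j<k}y_kq_{kj}(t)(\one_j-\one_k)^\top(\one_j-\one_k)+c(t)\sum_k\phi_k(y)(\one_m-\one_k)^\top(\one_m-\one_k).
\]
We compare $D^N=\sqrt N(Y^N-y)$ with the Ornstein--Uhlenbeck process
\begin{equation}\label{eq:ou}
dD=D\,\mathcal A(t)\,dt+dB\,\mathcal B(t,y(t))^{1/2},
\end{equation}
where $B$ is a standard Brownian motion independent of $D(0)$. Both processes take values in the space of vectors with coordinate sum zero.

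\begin{theorem}[Uniform Functional Central Limit Theorem]\label{thm:clt}
Suppose that Assumption \ref{ass} holds and that $g\cdot y(t)\ge b>0$ for all $t$. Let $0\le t_1\le\dots\le t_n$ be arbitrary. Let $\varphi:(\mathbb R^K)^n\to\mathbb R$ have continuous partial derivatives of orders one to three, all bounded by $1$.
\begin{itemize}
\item[(a)] If $D(0)=D^N(0)$, then
\[
\bigl|\E\varphi\bigl((D^N(t_i))_{i\le n}\bigr)-\E\varphi\bigl((D(t_i))_{i\le n}\bigr)\bigr|\le C_{n,b}\Bigl(\frac{1+\E|D^N(0)|^2}{\sqrt N}+\sqrt N\,\delta_N\Bigr).
\]
\item[(b)] Suppose that the rates are constant, $c^N=c$, $y\equiv\bar y$ and $Y^N$ is stationary. Let $D$ be the stationary solution of \eqref{eq:ou}, whose covariance is
\[
\Sigma=\int_0^\infty e^{s\mathcal A^\top}\mathcal B(\bar y)\,e^{s\mathcal A}\,ds.
\]
Then the same difference is at most $C_{n,b}/\sqrt N$.
\item[(c)] If $D^N(0)\Rightarrow D(0)$, $\sup_N\E|D^N(0)|^2<\infty$ and $\sqrt N\delta_N\to0$, then $D^N\Rightarrow D$ in the Skorokhod $J_1$ topology. This applies in particular in the setting of (b).
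\end{itemize}
\end{theorem}

For a positive rule one can take $b=g_m$. For any rule it is enough that $y_0(t)\ge b$.

\begin{proof}
We use the standard method of comparing generators; see for example \cite{BDF,Gast}. The new inputs are Theorem \ref{thm:lln} and Proposition \ref{prop:mix}.

\emph{1) Expansion of the coefficients.} For all $z\in\cS$, with $y=y(t)$,
\begin{equation}\label{eq:taylor}
|f(t,z)-f(t,y)-(z-y)\mathcal A(t)|\le C_b|z-y|^2,\qquad \|\mathcal B(t,z)-\mathcal B(t,y)\|\le C_b|z-y|.
\end{equation}
If $|z-y|\le b/2$, the denominator $g\cdot z$ of $\phi$ is at least $b/2$ on the whole segment from $y$ to $z$, and Taylor's theorem applies. Otherwise \eqref{eq:taylor} holds because the left sides are bounded by $C_b$.

\emph{2) Comparison of generators.} Let $D^{s,d}$ solve \eqref{eq:ou} from the value $d$ at time $s$. Put $t_0=0$. For $s\in[t_{i-1},t_i]$, let $\psi_i(s,d)$ be
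\[
\E\varphi\bigl(d_1,\dots,d_{i-1},D^{s,d}(t_i),\dots,D^{s,d}(t_n)\bigr)
\]
evaluated at $d_l=D^N(t_l)$ for $l<i$. The vector $D^{s,d}(t)$ is affine in $d$. By Proposition \ref{prop:mix}, its linear part has norm at most $Ce^{-\kappa(t-s)}$ on vectors with sum zero. So the first three derivatives of $\psi_i$ in such directions are bounded by $C_ne^{-\kappa(t_i-s)}$. Moreover, $\psi_i$ solves the backward equation of \eqref{eq:ou}.

Apply Dynkin's formula to $\psi_i(s,D^N(s))$ and expand each jump to second order. The jumps have size $O(N^{-1/2})$ and total rate at most $3N$. By \eqref{eq:taylor},
\begin{multline*}
\bigl|\E\psi_i(t_i,D^N(t_i))-\E\psi_i(t_{i-1},D^N(t_{i-1}))\bigr|\\
\le C_{n,b}\int_{t_{i-1}}^{t_i}e^{-\kappa(t_i-s)}\Bigl(\frac{\E|D^N(s)|^2+\E|D^N(s)|+1}{\sqrt N}+\sqrt N\delta_N\Bigr)ds.
\end{multline*}
Theorem \ref{thm:lln}(b) gives $\E|D^N(s)|^2\le C(1+\E|D^N(0)|^2+N\delta_N^2)$. The differences on the left telescope over $i$, which proves (a).

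\emph{3) Steady state.} Here $\E|D^N(0)|^2\le C$ by Theorem \ref{thm:lln}(c). Apply (a) at the times $t+t_i$ and let $t\to\infty$. Two solutions of \eqref{eq:ou} driven by the same $B$ approach each other exponentially fast in $L^1$, and $\varphi$ is Lipschitz. This proves (b).

\emph{4) Tightness.} The drift of $D^N$ is bounded by $C_b|D^N|+2\sqrt N\delta_N$, and the bracket of its martingale part grows at a bounded rate. By Theorem \ref{thm:lln}(b), $\sup_{s\le T}|D^N(s)|$ is bounded in $L^2$ for each $T$. Aldous's criterion gives tightness, and (a) identifies the finite-dimensional distributions of the limit. This proves (c).
\end{proof}

\section{Insights for Staffing Swappers}\label{sec:staff}

In this section the rates are constant and $c=\lambda N^*/N$. We show the dependence on $c$ by writing $\bar y(c)$ and $\Sigma(c)$. Given $x,\epsilon\in(0,1)$, the staffing problem of \cite{PTW} is to find
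\[
N^*_{\min}=\min\{N^*\ge1:\ \PP(Y_0^N(\infty)>x)\le\epsilon\}.
\]
Let $z_\epsilon$ be the $(1-\epsilon)$-quantile of the standard normal law. Let $h_k$ be the mean time for the chain with generator $Q$ to reach bucket $0$ from bucket $k$.

\begin{theorem}[Square-Root Staffing]\label{thm:staff}
Suppose that $q_{kk}\ne0$ for all $k\ge1$. Suppose also that the rule is positive, or that $q_{k,k-1}>0$ for all $k\ge1$. Then $\bar y_0(c)=x$ has a smallest root $c_*>0$. The numbers $\alpha=-\bar y_0'(c_*)$ and $\sigma=\Sigma_{00}(c_*)^{1/2}$ are positive, and
\begin{equation}\label{eq:staff}
\lambda N^*_{\min}=c_*N+\frac{\sigma z_\epsilon}{\alpha}\sqrt N+o(\sqrt N).
\end{equation}
Every rule has $c_*\ge(1-x)/h_m$, and the inequality is strict for positive rules. If $\rho_1=0$, then equality holds and
\begin{equation}\label{eq:staffprio}
\lambda h_mN^*_{\min}=(1-x)N+z_\epsilon\sqrt{(1-x)N}+o(\sqrt N).
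\end{equation}
\end{theorem}

\begin{proof}
After a change of time unit, Assumption \ref{ass} holds uniformly for $c$ in any compact subset of $(0,\infty)$.

\emph{1) The equilibrium curve.} Let $\xi$ be the chain with generator $Q$ started at $m$. Let $\zeta$ be its hitting time of $0$, and put $A_t=\int_0^tg_{\xi(s)}ds$. For $u>0$ define
\[
T_k(u)=\E\int_0^\infty\one\{\xi(t)=k\}e^{-uA_t}dt,\qquad T=\sum_kT_k.
\]
With $c=1/T$, the probability vector $z=(T_k/T)_k$ satisfies $z(Q-uG)+c\one_m=0$. Summing the coordinates gives $u\,g\cdot z=c$, so $z=\bar y(c)$. The map $u\mapsto c$ is smooth and has positive derivative.

Since $T_0=u^{-1}\E e^{-uA_\zeta}$, we have $-uT_0'/T_0\ge1$, strictly if $g_m>0$. The weight $g_{\xi(t)}$ is nondecreasing in $t$, so $A_t\le tg_{\xi(t)}$. Integration by parts now gives
\[
-uT'=\E\int_0^\infty uA_te^{-uA_t}dt\le\E\int_0^\infty t\,ug_{\xi(t)}e^{-uA_t}dt=T,
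\]
strictly if $g_m<1$. Hence $T_0/T$ has negative derivative.

As $u\to0$, we have $T_0\to\infty$ and $T-T_0\le h_m$, so $c\to0$ and $T_0/T\to1$. As $u\to\infty$, the ratio $T_0/T=\E e^{-uA_\zeta}/(uT)$ tends to $0$. Indeed, if $g_m>0$, the numerator tends to $0$ and $uT\ge1$. If $g_m=0$, then $T\ge1/|q_{mm}|$. So $c_*$ exists, $\bar y_0$ decreases on $(0,c_*]$, and $\alpha>0$.

For $c$ near $c_*$ we have $g\cdot\bar y(c)\ge x/2$, so Theorem \ref{thm:clt}(b) applies uniformly. There $\Sigma(c)$ is continuous, by Proposition \ref{prop:mix} and dominated convergence. Also $\sigma>0$, because $\mathcal B_{00}\ge c\,\phi_0(\bar y)>0$.

\emph{2) Staffing levels that are too low.} Stationarity of $\sum_kh_kY_k^N$ gives $\E(1-Y^N_0(\infty))\le ch_m$. By Markov's inequality, there is $c_1\in(0,c_*)$ such that the target fails for all $c\le c_1$ and all $N$. Now let $c_1\le c\le c_*-R/\sqrt N$. For large $N$ we have $\bar y_0(c)\ge x+\alpha R/(2\sqrt N)$. Theorem \ref{thm:lln}(c) and Chebyshev's inequality then bound $\PP(Y_0^N(\infty)\le x)$ by a constant times $R^{-2}$. So the target fails in this range too, once $R$ is large.

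\emph{3) The remaining levels.} Take also $R>\sigma|z_\epsilon|/\alpha$, and let $c=c_*+\beta/\sqrt N$ with $|\beta|\le R$. Then $\sqrt N(x-\bar y_0(c))=\alpha\beta+o(1)$. By Theorem \ref{thm:clt}(b),
\[
\PP(Y_0^N(\infty)>x)=\PP(\mathcal Z>\alpha\beta/\sigma)+o(1)
\]
uniformly in $\beta$, where $\mathcal Z$ is standard normal. The leading term is strictly decreasing in $\beta$ and equals $\epsilon$ at $\beta=\sigma z_\epsilon/\alpha$. This proves \eqref{eq:staff}.

\emph{4) Comparison of rules.} We have $1-x=c_*\E\int_0^\zeta e^{-uA_t}dt\le c_*h_m$, and the inequality is strict for positive rules. If $\rho_1=0$, then $A_\zeta=0$, so $\bar y_0(c)=1-ch_m$ near $c_*$ and $\alpha=h_m$. In this case $\mathcal A=Q$, and the coordinates $1,\dots,m$ of $D$ form a stable Ornstein--Uhlenbeck process on their own. For $1\le j<k$ we have $\mathcal B_{kj}=-\bar y_kq_{kj}$, and flow balance gives $\mathcal B_{kk}=2\bar y_k|q_{kk}|$ for $k\ge1$. Hence $\mathrm{diag}(\bar y_1,\dots,\bar y_m)$ solves the Lyapunov equation of these coordinates. Since $D_0=-\sum_{k\ge1}D_k$, we get $\sigma^2=1-x$, and \eqref{eq:staffprio} follows.
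\end{proof}

The algorithm of \cite{PTW} solves $\bar y_0(c)+z_\epsilon\sqrt{\Sigma_{00}(c)/N}=x$. Any root in a small fixed neighborhood of $c_*$ equals $c_*+\sigma z_\epsilon/(\alpha\sqrt N)+o(N^{-1/2})$. Under the hypotheses of Theorem \ref{thm:staff}, such a root therefore gives the correct number of swappers up to $o(\sqrt N)$.

\section{Examples}\label{sec:ex}

\paragraph{The rate is optimal, even for the mean.} Let $K=2$, $\rho_1=0$ and $q_{10}=c=1$. Then $\bar y=(0,1)$. The number of full scooters is an Erlang loss system, and its stationary law is Poisson with mean $N$, conditioned to be at most $N$. Hence $\sqrt NY_0^N(\infty)\Rightarrow|\mathcal Z|$, and
\[
\E Y_0^N(\infty)-\bar y_0\sim\sqrt{2/(\pi N)}.
\]
So the order $N^{-1/2}$ in Theorem \ref{thm:lln} cannot be improved, even for the bias, which is $O(1/N)$ in smooth stable models \cite{Gast}. The limit is not Gaussian, so the lower bound on $g\cdot y$ cannot be dropped from Theorem \ref{thm:clt}.

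\paragraph{Assumption \ref{ass}(ii) cannot be dropped.} Let $K=3$, $\rho=0$, $c=1/3$ and $q_{20}=1$, with no other rides. The state $(1/3,1/3,1/3)$ is a mean field equilibrium. In the stochastic system, no scooter ever enters bucket $1$, and a scooter leaves it whenever a swapper finds bucket $0$ empty. So bucket $1$ eventually empties for every $N$, and the law of large numbers is not uniform in time.

\paragraph{The value of priority.} The simulations in \cite{PTW} use $K=5$, $K_U=1$, $\lambda=\mu=1$ and $p_{kj}=1/(k+1)$ for $j\le k$. These values give $h_4=37/12$. For $N=100$ and $x=\epsilon=0.1$, the two leading terms of \eqref{eq:staffprio} give about $33.1$ swappers. The number reported in \cite{PTW} for the same target, under a positive rule, is $53$.

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass}, the mean field approximation of the scooter model has error of order $N^{-1/2}$ at all times. When rides can lower the charge one bucket at a time, this holds with a single constant, however strongly the swappers favor low batteries. Gaussian approximations and square-root staffing follow under the further conditions of Theorems \ref{thm:clt} and \ref{thm:staff}.

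Several questions remain. Our constants grow quickly with $K$, and we have not tried to optimize them. We have not identified the limit of the fluctuations in general when $g\cdot y$ vanishes. Finally, we have not treated the second model of \cite{PTW}, in which rides take time.

\section{Appendix}\label{sec:app}

\subsection*{Proof of the Mean Field Theorem}

The proof uses Propositions \ref{prop:unique}, \ref{prop:mix} and \ref{prop:path}, which are stated and proved afterwards. We write $\Phi_{s,t}x$ for the value at time $t$ of the mean field solution that equals $x$ at time $s$.

For a positive rule, $f$ is Lipschitz and leaves $\cS$ invariant, so solutions exist and are unique. Let $y,y'$ be two of them, and put $X=y'-y$ and $u=c/(g\cdot y)$. Then $c\,\phi(y')-c\,\phi(y)=uXG-u(g\cdot X)\phi(y')$, and therefore
\begin{equation}\label{eq:secant}
\dot X=XQ-uXG+u\,(g\cdot X)\,\phi(y')=X\mathcal L\bigl(t,u,\phi(y')\bigr).
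\end{equation}
Since $\mathcal L$ is a Markov generator, $|X|$ is nonincreasing.

\begin{proof}[Proof of Theorem \ref{thm:lln}]
\emph{1) Part (a).} For positive rules, apply Proposition \ref{prop:mix} to \eqref{eq:secant}, noting that $u\ge a$.

For a general rule, let $\rho^n_k=\max(\rho_k,1/n)$. These rules are positive and satisfy Assumption \ref{ass} with the same $a$ and $K_0$. Their solutions $y^n$ from a given initial state satisfy $|\dot y^n|\le4$. Along a subsequence, $y^n$ converges locally uniformly and the corresponding $\pi^n$ converge weakly-$*$. Both relations in \eqref{eq:mf} pass to the limit, so a solution exists. It is unique by Proposition \ref{prop:unique}. Hence the whole sequence $y^n$ converges, and the bound in (a) passes to the limit.

\emph{2) The noise.} Assume that the rule is positive, and write
\[
Y^N(t)=Y^N(0)+\int_0^tf(s,Y^N(s))\,ds+M(t).
\]
Here $M$ is the sum of a martingale $M^N$ and a path with Lipschitz constant $2\delta_N$. The coordinates of $M^N$ have jumps of size at most $1/N$, which occur at total rate at most $3N$. Let $I$ be an interval of length $\ell\ge1/N$. The Burkholder--Davis--Gundy inequality and the moments of the Poisson law give
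\[
\E(\osc_IM^N)^p\le C_p(\ell/N)^{p/2}.
\]
Let $\Xi$ be the maximum of $2^{i/4}\osc_IM^N$ over all closed dyadic intervals $I\subset[0,1]$ of length $2^{-i}\ge1/N$. It suffices to treat $p>4$, and then
\[
\E\,\Xi^p\le C_pN^{-p/2}\sum_{i\ge0}2^i2^{-ip/4}\le C_pN^{-p/2}.
\]
For $\ell\in[1/N,1]$, an interval of length at most $\ell$ is covered by at most two adjacent dyadic intervals whose common length lies in $[\ell,2\ell)$. So $M$ satisfies \eqref{eq:holder} with $\varepsilon=3\Xi+N^{-1/2}+2\delta_N$. Proposition \ref{prop:path} applies if $\varepsilon\le1$, and its conclusion is trivial otherwise. The same argument works on each interval $[n,n+1]$. Thus
\[
R_n:=\sup_{n\le t\le n+1}|Y^N(t)-\Phi_{n,t}Y^N(n)|\quad\text{satisfies}\quad\|R_n\|_p\le C_p(N^{-1/2}+\delta_N).
\]

\emph{3) Part (b).} Compare the solutions $\Phi_{n,t}Y^N(n)$ for consecutive integers $n\le t$. Part (a) gives
\[
|Y^N(t)-y(t)|\le Ce^{-\kappa t}|Y^N(0)-y(0)|+C\sum_{0\le n\le t}e^{-\kappa(t-n)}R_n.
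\]
This proves (b) for positive rules. For fixed $N$, the state space is finite and $\phi(y)$ is continuous in $\rho$ at each state $y$. So the law of $Y^N$ on $[0,t+1]$ under $\rho^n$ converges in total variation to its law under $\rho$. Together with step 1, this proves (b) for all rules.

\emph{4) Part (c).} For large $t$, the map $\Phi_{0,t}$ is a strict contraction of $\cS$. It commutes with every $\Phi_{0,s}$, so its fixed point is the unique equilibrium. The chain can reach $\one_m$ from any state by repeated swaps in the lowest occupied bucket, so its stationary law is unique. Apply (b) to the stationary chain with $y\equiv\bar y$, and let $t\to\infty$.
\end{proof}

\begin{proposition}[Uniqueness]\label{prop:unique}
For any rule, the distance $|y-y'|$ between two mean field solutions is nonincreasing.
\end{proposition}

\begin{proof}
Fix a time at which \eqref{eq:mf} holds for both solutions. There cannot be buckets $i,k$ with
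\[
y_i>y_i',\quad\pi_i<\pi_i'\qquad\text{and}\qquad y_k<y_k',\quad\pi_k>\pi_k'.
\]
Indeed, after exchanging the solutions if necessary we would have $i<k$, and then
\[
0<\pi_ky_i=g_{ik}\pi_iy_k<g_{ik}\pi_i'y_k'=\pi_k'y_i'\le\pi_ky_i.
\]
So, up to exchanging the solutions, $\pi_k\ge\pi_k'$ for every $k$ in $H=\{k:y_k>y_k'\}$. For almost every such time,
\[
\frac12\frac d{dt}|y-y'|=\sum_{k\in H}\bigl((y-y')Q\bigr)_k-c\sum_{k\in H}(\pi_k-\pi_k')\le0,
\]
where the first sum is nonpositive because $Q$ is a generator.
\end{proof}

A \emph{clock} is a function $U(t)=\int_0^tu(s)\,ds$ with $u$ nonnegative, measurable and locally bounded. We write $U[s,t]=U(t)-U(s)$, or $U[J]$ if $J=[s,t]$.

\begin{proposition}[Uniform Contraction]\label{prop:mix}
Let Assumption \ref{ass} hold. Let $U$ be a clock with $u\ge a$, and let $\pi(t)\in\cS$ be measurable. If $\dot X=X\mathcal L(t,u(t),\pi(t))$ and the coordinates of $X$ sum to zero, then $|X(t)|\le Ce^{-\kappa(t-s)}|X(s)|$ for $s\le t$.
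\end{proposition}

\begin{proof}
By Dobrushin's contraction inequality, it suffices to find in each unit interval a subinterval $J$ with the following property. Two particles with generator $\mathcal L$, started in any two buckets at the beginning of $J$, can be coupled to meet during $J$ with probability at least $1/C$.

\emph{Choice of $J$.} Let $\theta=a^24^{-K}$. Call bucket $k$ \emph{fast} on an interval $J$ if $g_kU[J]\ge\theta$, and \emph{slow} otherwise. On any interval of length at least $4^{-K}$, the buckets $0,\dots,K_0$ are fast. Start with the unit interval. If one of the four quarters of the current interval has fewer fast buckets than the whole, pass to that quarter, and repeat.

This stops after at most $K-1$ steps. We obtain an interval $J$ whose quarters $J_1,\dots,J_4$ have length at least $4^{-K}$ and have the same fast buckets $0,\dots,j-1$ as $J$. Here $j>K_0$. With the convention $g_K=0$,
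\[
g_jU[J]<\theta,\qquad g_{j-1}U[J_i]\ge\theta\quad(1\le i\le4),\qquad\text{and hence }g_j\le g_{j-1}/4.
\]

\emph{The coupling.} Take a Poisson process of points $(t,w)\in J\times(0,1]$ with intensity $u(t)\,dt\,dw$, and give each point an independent mark with law $\pi(t)$. At a point $(t,w)$, a particle in bucket $k$ is reset to the mark if $w\le g_k$. The two particles use the same points and marks. They ride independently until they meet, and then they move together.

Consider the event that no point has $w\le g_j$, and that there are points with $w\le g_{j-1}$ at some times $t_1\in J_1$ and $t_3\in J_3$. Its probability is at least $e^{-1}(1-e^{-3\theta/4})^2$. Fix points and marks in this event. A particle in a slow bucket is then never reset.

For each particle, consider its \emph{frozen path}, which is the path it follows if it takes no rides. A frozen path that reaches a slow bucket stays there. There are three cases.
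\begin{itemize}
\item Both frozen paths are in fast buckets just before $t_1$. If neither particle rides, they meet at $t_1$.
\item One frozen path is in a slow bucket just before $t_1$, and the other stays in fast buckets until just before $t_3$. Let the first particle ride down to $j-1$ during $J_2$, one bucket at a time, and let there be no other rides. The next point with $w\le g_{j-1}$ occurs by time $t_3$ and resets both particles.
\item Otherwise, both frozen paths are in slow buckets just before $t_3$. Let both particles ride down to $j$ during $J_4$, one bucket at a time, and let there be no other rides.
\end{itemize}
Every prescribed ride starts in a bucket $k\ge j>K_0$, so it has rate at least $a$. Each particle therefore behaves as prescribed with conditional probability at least $e^{-1}(a4^{-K})^K/K!$. The particles meet in each case, which completes the proof.
\end{proof}

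\subsection*{Proof of the Pathwise Estimate}

The next proposition is deterministic and is the main step. Its constant depends on the weights only through Assumption \ref{ass}.

\begin{proposition}[Sensitivity to Noise]\label{prop:path}
Let the rule be positive, let Assumption \ref{ass} hold, and let $0<\varepsilon\le1$. Let $Y:[0,1]\to\cS$ be right-continuous and of bounded variation, with
\[
Y(t)=Y(0)+\int_0^tf(s,Y(s))\,ds+M(t).
\]
Suppose that
\begin{equation}\label{eq:holder}
|M(t)-M(s)|\le\varepsilon\ell^{1/4}\qquad\text{whenever }|t-s|\le\ell\text{ and }\varepsilon^2\le\ell\le1.
\end{equation}
Then $\sup_{t\le1}|Y(t)-\Phi_{0,t}Y(0)|\le C\varepsilon$.
\end{proposition}

We first study the dynamics under a prescribed clock $U$. For $x\ge0$, let $\Lambda^U_{s,t}x$ be the value at time $t$ of the solution of
\[
\dot z=zQ+c\one_m-uzG,\qquad z(s)=x.
\]
A mean field solution satisfies $y(t)=\Lambda^U_{s,t}y(s)$ for its own clock, given by $u=c/(g\cdot y)$.

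Let $\nu$ be the following measure on trajectories $\xi$ with starting time $\sigma\in[s,t]$. Mass $x_k$ starts in bucket $k$ at time $s$, mass $c(\sigma)\,d\sigma$ starts in bucket $m$ at time $\sigma$, and all trajectories move according to $Q$. The measure $\nu$ does not depend on the clock. By the Feynman--Kac formula,
\begin{equation}\label{eq:fk}
(\Lambda^U_{s,t}x)_k=\int\one\{\xi(t)=k\}\exp\Bigl(-\int_\sigma^tg_{\xi(r)}\,dU(r)\Bigr)\,d\nu.
\end{equation}

\begin{lemma}[Comparison of Clocks]\label{lem:clock}
Let $U,V$ be clocks, let $\Delta=V-U$, and let $x,x'\ge0$.
\begin{itemize}
\item[(i)] We have $|(\Lambda^U_{s,t}x-\Lambda^U_{s,t}x')^+|\le\sum_k(x_k-x_k')^+e^{-g_kU[s,t]}$. In particular, $\Lambda^U_{s,t}$ is nonexpansive.
\item[(ii)] If $\Delta(t)=\max_{[s,t]}\Delta$, then on every trajectory the integrand in \eqref{eq:fk} for $V$ is at most that for $U$. Hence $\Lambda^V_{s,t}x\le\Lambda^U_{s,t}x$. The reverse inequalities hold if $\Delta(t)=\min_{[s,t]}\Delta$.
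\item[(iii)] With $\omega=\osc_{[s,t]}\Delta$, we have $|(\Lambda^U_{s,t}x)_k-(\Lambda^V_{s,t}x)_k|\le(e^{g_k\omega}-1)(\Lambda^V_{s,t}x)_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Rides only lower the charge, so $g_{\xi(r)}$ is nondecreasing in $r$. Part (i) follows from this and \eqref{eq:fk}. Summation by parts gives
\[
\int_\sigma^tg_{\xi(r)}\,d\Delta(r)=g_{\xi(\sigma)}\bigl(\Delta(t)-\Delta(\sigma)\bigr)+\sum_{\sigma<r\le t}\bigl(g_{\xi(r)}-g_{\xi(r-)}\bigr)\bigl(\Delta(t)-\Delta(r)\bigr).
\]
The coefficients on the right are nonnegative and add up to $g_{\xi(t)}$. This gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Let $V$ be the clock of $Y$, with density $v=c/(g\cdot Y)$. For $\ell\in[\varepsilon^2,1]$, put
\[
\eta(\ell)=e^2K\varepsilon\ell^{1/4},\qquad L(\ell)=1+\log(1/\ell).
\]

\emph{Step 1: the effect of noise under a fixed clock.} We claim that
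\begin{equation}\label{eq:lin}
|Y(t)-\Lambda^V_{s,t}Y(s)|\le\eta(\ell)\qquad\text{if }0\le t-s\le\ell.
\end{equation}
The difference $n(t)=Y(t)-\Lambda^V_{s,t}Y(s)$ satisfies $dn=n(Q-vG)\,dt+dM$ and $n(s)=0$. Hence
\[
n_k(t)=\int_{(s,t]}e^{-g_kV[r,t]}\,dM_k(r)+\int_s^te^{-g_kV[r,t]}(nQ)_k(r)\,dr.
\]
By integration by parts, the first integral is an average of the increments $M_k(t)-M_k(r)$ over $r\in[s,t]$. So $|n(t)|\le K\varepsilon\ell^{1/4}+2\int_s^t|n(r)|\,dr$, and Gronwall's lemma gives \eqref{eq:lin}.

\emph{Step 2: the induction hypothesis.} For $[s,t]\subset[0,1]$, let
\[
\err[s,t]=|Y(t)-\Phi_{s,t}Y(s)|.
\]
The flow is nonexpansive by \eqref{eq:secant}, so $\err[s,t]\le\err[s,r]+\err[r,t]$. Call an interval $J$ \emph{$j$-short} if $g_jV[J]\le1$. Let $E_j(\ell)$ be the supremum of $\err J$ over all $j$-short intervals of length at most $\ell$, and set $E_{-1}=0$. We prove by induction on $j=0,\dots,m$ that
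\begin{equation}\label{eq:ind}
E_j(\ell)\le C\varepsilon\ell^{1/4}L(\ell)^{j+1},\qquad\varepsilon^2\le\ell\le1.
\end{equation}
Since $g_mv\le c\le1$, every subinterval of $[0,1]$ is $m$-short. So the case $j=m$, $\ell=1$ is the proposition.

Fix $j$, and define
\[
W(t)=\sum_{k\ge j}\frac{g_k}{g_j}Y_k(t)\le1.
\]
Call an interval $J$ with left endpoint $s$ \emph{balanced at scale $\ell$} if it is $j$-short, has length at most $\ell$, and
\[
W(t)+\eta(\ell)\le3\bigl(W(s)+\eta(\ell)\bigr)\qquad\text{for all }t\in J.
\]
In Steps 3 and 4 we show that such an interval satisfies
\begin{equation}\label{eq:bal}
\err J\le C\bigl(\eta(\ell)+E_{j-1}(\ell)\bigr).
\end{equation}
In those steps we write $\eta=\eta(\ell)$ and
\[
y(t)=\Phi_{s,t}Y(s),\qquad\tilde y(t)=\Lambda^V_{s,t}Y(s),\qquad Z=Y-y.
\]
We let $U$ be the clock of $y$, and put $\Delta(t)=V[s,t]-U[s,t]$.

\emph{Step 3: the buckets $k\ge j$ on a balanced interval.} Call $\tau\in J$ a \emph{record time} if $\Delta(\tau)$ is the maximum or the minimum of $\Delta$ on $[s,\tau]$. At a record time, $\tilde y$ and $y$ are ordered, by Lemma \ref{lem:clock}(ii). Their total masses differ by at most $\eta$, by \eqref{eq:lin}. Therefore
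\begin{equation}\label{eq:record}
|\tilde y(\tau)-y(\tau)|\le\eta.
\end{equation}
The ordering holds trajectory by trajectory, so we can bound the left side from below by keeping only some trajectories in \eqref{eq:fk}. Keep those that start at time $s$ in a bucket $k\ge j$ and do not move. For each $k$ they have $\nu$-mass at least $e^{-1}Y_k(s)$. Using $g_kV[J]\le1$ and $|e^z-1|\ge\frac12\min(1,|z|)$, we get
\[
\eta\ge e^{-1}\sum_{k\ge j}Y_k(s)\,e^{-g_kV[s,\tau]}\,\bigl|e^{g_k\Delta(\tau)}-1\bigr|\ge\frac{W(s)}{2e^2}\min\bigl(1,g_j|\Delta(\tau)|\bigr).
\]
The maximum of $|\Delta|$ on $J$ is attained at a record time. So $\vartheta=\min(1,g_j\osc_J\Delta)$ satisfies
\begin{equation}\label{eq:theta}
\vartheta\,W(s)\le4e^2\eta.
\end{equation}

Now fix $t\in J$, and let $\tau$ minimize $\Delta$ on $[s,t]$. Then $\tau$ is a record time. For $r\in[\tau,t]$ we have $0\le\Delta(r)-\Delta(\tau)\le V[\tau,r]\le1/g_j$. Hence $g_j\osc_{[\tau,t]}\Delta\le\vartheta$.

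By \eqref{eq:record} and Lemma \ref{lem:clock}(i), $y(t)=\Lambda^U_{\tau,t}y(\tau)$ is within $\eta$ of $\Lambda^U_{\tau,t}\tilde y(\tau)$. For $k\ge j$, Lemma \ref{lem:clock}(iii) shows that the $k$th coordinate of this last vector differs from $\tilde y_k(t)$ by at most $2\vartheta(g_k/g_j)\tilde y_k(t)$. Combining these facts with \eqref{eq:lin}, \eqref{eq:theta} and the balance condition, we obtain
\begin{equation}\label{eq:slow}
\sum_{k\ge j}|Z_k(t)|\le2\eta+2\vartheta\bigl(W(t)+\eta\bigr)\le2\eta+6\vartheta\bigl(W(s)+\eta\bigr)\le C\eta,\qquad t\in J.
\end{equation}
For $j=0$ this proves \eqref{eq:bal}.

\emph{Step 4: all buckets on a balanced interval.} Let $j\ge1$, and put $E=E_{j-1}(\ell)$ and $Z^*=\sup_J|Z|$. We show that for every $t\in J$,
\begin{equation}\label{eq:absorb}
|Z(t)|\le e^{-1/2}Z^*+C(\eta+E).
\end{equation}
Taking the supremum over $t$ then gives \eqref{eq:bal}.

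If $[s,t]$ is $(j-1)$-short, then $|Z(t)|\le E$. Otherwise, choose $r\in(s,t)$ with $g_{j-1}V[r,t]=1$. Every subinterval of $[r,t]$ has error at most $E$. We distinguish two cases according to the clock of $y$.

\emph{Case A: $g_{j-1}U[r,t]\ge1/2$.} On $[r,t]$, let $X=\Phi_{r,\cdot}Y(r)-y$. Then $X(r)=Z(r)$ and $|X-Z|\le E$. By \eqref{eq:slow}, $\sum_{k\ge j}|X_k|\le C\eta+E$. Since the coordinates of $X$ sum to zero,
\[
g\cdot X^\pm\ge g_{j-1}\bigl(\tfrac12|X|-C\eta-E\bigr).
\]
It follows from \eqref{eq:secant} that, almost everywhere,
\begin{align*}
\frac d{dt}|X|&\le-u\sum_kg_k|X_k|+u\,|g\cdot X|=-2u\min(g\cdot X^+,\,g\cdot X^-)\\
&\le-ug_{j-1}\bigl(|X|-2C\eta-2E\bigr).
\end{align*}
Hence $|X(t)|\le e^{-1/2}Z^*+2C\eta+2E$, and \eqref{eq:absorb} follows.

\emph{Case B: $g_{j-1}U[r,t]<1/2$.} Let $\tau$ maximize $\Delta$ on $[r,t]$. Then
\[
g_{j-1}V[r,\tau]\ge g_{j-1}\bigl(\Delta(\tau)-\Delta(r)\bigr)\ge g_{j-1}\bigl(\Delta(t)-\Delta(r)\bigr)>1/2.
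\]
By Lemma \ref{lem:clock}(ii), $y(\tau)\ge\Lambda^V_{r,\tau}y(r)$. So, coordinatewise,
\[
Z(\tau)\le\bigl(Y(\tau)-\Lambda^V_{r,\tau}Y(r)\bigr)+\bigl(\Lambda^V_{r,\tau}Y(r)-\Lambda^V_{r,\tau}y(r)\bigr).
\]
Now \eqref{eq:lin}, Lemma \ref{lem:clock}(i) and \eqref{eq:slow} give
\[
\tfrac12|Z(\tau)|=|Z(\tau)^+|\le\eta+\sum_kZ_k(r)^+e^{-g_kV[r,\tau]}\le\tfrac12e^{-1/2}Z^*+C\eta.
\]
Since the flow is nonexpansive, $|Z(t)|\le|Z(\tau)|+\err[\tau,t]\le|Z(\tau)|+E$. This proves \eqref{eq:absorb}, and hence \eqref{eq:bal}.

\emph{Step 5: cutting a short interval into balanced ones.} Let $J=[s,t]$ be $j$-short, of length at most $\ell$. Put $\ell_i=2^{-i}\ell$. For each $i\ge0$ with $\ell_i\ge\varepsilon^2$, let
\[
J_i=J\cap[s+\ell_i/2,\,s+\ell_i].
\]
What remains of $J$ is an initial interval of length less than $\varepsilon^2$. Since $|f|\le4$, its error is at most $8\varepsilon^2+\varepsilon\ell^{1/4}\le9\varepsilon\ell^{1/4}$.

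On a nonempty $J_i$, put $\widehat W=W+\eta(\ell_i)$. We first bound $\widehat W$ from below. Let $j'=\max(j,K_0)$ and $d=K-j'$, so that $g_{j'}/g_j\ge a$ and $1\le d\le K$. For $r\in J_i$, consider the trajectories that start in bucket $m$ during $(s,r]$, descend one bucket at a time, and are in $j'$ at time $r$. By Assumption \ref{ass}, their $\nu$-mass is at least $e^{-1}(a(r-s))^d/d!$. Their weights never exceed $g_j$, so the exponential in \eqref{eq:fk} for the clock $V$ is at least $e^{-1}$. By \eqref{eq:lin},
\[
\widehat W(r)\ge a\,\bigl(\Lambda^V_{s,r}Y(s)\bigr)_{j'}\ge\ell_i^K/C,\qquad r\in J_i.
\]

Let $r_0$ be the left endpoint of $J_i$. Let $r_{n+1}$ be the first time in $J_i$ after $r_n$ at which $\widehat W\ge2\widehat W(r_n)$. If there is no such time, end the last piece at the right endpoint of $J_i$. Since $W\le1$, we have
\[
\widehat W(r)/\widehat W(r_0)\le1+1/\widehat W(r_0)\le C\ell_i^{-K}.
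\]
So there are at most $CL(\ell_i)$ pieces. By \eqref{eq:holder}, the jumps of $W$ have size at most $\eta(\ell_i)$. Hence $\widehat W\le3\widehat W(r_n)$ on $[r_n,r_{n+1}]$, and every piece is balanced at scale $\ell_i$.

Subadditivity of the error, \eqref{eq:bal} and the induction hypothesis now give
\[
\err J\le9\varepsilon\ell^{1/4}+C\sum_iL(\ell_i)\bigl(\eta(\ell_i)+E_{j-1}(\ell_i)\bigr)\le C\varepsilon\sum_i\ell_i^{1/4}L(\ell_i)^{j+1}.
\]
Finally, $L(\ell_i)\le(1+i)L(\ell)$ and $\sum_{i\ge0}2^{-i/4}(1+i)^{K}<\infty$. This proves \eqref{eq:ind} and completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABKR} R. Atar, A. Biswas, H. Kaspi and K. Ramanan. A Skorokhod map on measure-valued paths with applications to priority queues. arXiv:1604.04874, 2016.

\bibitem{BBL} A. D. Barbour, G. Brightwell and M. Luczak. Convergence to equilibrium for density dependent Markov jump processes. arXiv:2505.12926, 2025.

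\bibitem{BDF} A. Braverman, J. G. Dai and J. Feng. Stein's method for steady-state diffusion approximations: an introduction through the Erlang-A and Erlang-C models. \emph{Stochastic Systems} 6, 2016.

\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.} 78, 1980.

\bibitem{FQP} E. Fuentes-Quezada and J. Pender. Queues with rechargeable servers. arXiv:2602.10628, 2026.

\bibitem{Gast} N. Gast. Expected values estimated via mean-field approximation are $1/N$-accurate. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 1, 2017.

\bibitem{GG} N. Gast and B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. \emph{Performance Evaluation} 69, 2012.

\bibitem{GPW} H. C. Gromoll, A. L. Puha and R. J. Williams. The fluid limit of a heavily loaded processor sharing queue. \emph{Ann. Appl. Probab.} 12, 2002.

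\bibitem{Kurtz} T. G. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. \emph{J. Appl. Probab.} 8, 1971.

\bibitem{PTW} J. Pender, S. Tao and A. Wikum. A stochastic model for electric scooter systems. arXiv:2004.10727, 2020.

\bibitem{Prodhomme} A. Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861, 2020.

\bibitem{RS} G. Roth and W. H. Sandholm. Stochastic approximations with constant step size and differential inclusions. \emph{SIAM J. Control Optim.} 51, 2013.

\bibitem{SG} A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.

\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139, 2018.

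\bibitem{Sloothaak} F. Sloothaak, J. R. Cruise, S. Shneer, M. Vlasiou and B. Zwart. Complete resource pooling of a load-balancing policy for a network of battery swapping stations. \emph{Queueing Systems}, 2021.

\bibitem{Varma} S. M. Varma, F. Castro and S. T. Maguluri. Electric vehicle fleet and charging infrastructure planning. arXiv:2306.10178, 2023.

\bibitem{Ying} L. Ying. On the approximation error of mean-field models. \emph{Proc. ACM SIGMETRICS}, 2016.

\end{thebibliography}

\end{document}
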